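# Generalization Guarantees for Multi-Attribution Privacy with Dependent Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Examples that concern the same person are usually dependent, while the standard route from differential privacy to generalization assumes independence. We study datasets in which each example is an arbitrary function of independent, finitely valued attributes of its users. Throughout, $\varepsilon\le1$.

First, we show that fixed-graph privacy alone does not prevent overfitting. With $r\ge3$ users per example and negligible $\delta$, its worst-case expected generalization error is $\Theta(\min\{1,\varepsilon\sqrt r\})$, even if every user appears in only two examples.

Second, we show that a secret random sample removes the dependence on $r$. Let $\nu^*$ be the fractional matching number of the attribution hypergraph. Run any example-level $(\varepsilon,\delta)$-private algorithm on $m\le\nu^*/8$ examples drawn from an optimal fractional matching. Except with probability $\beta+16m\delta$, its output carries $O(\varepsilon^2m+\log(2/\beta))$ nats of information about all users together. The theorem extends to every finite data distribution that satisfies an entropy inequality under conditioning.

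Finally, we derive consequences on every hypergraph with $\nu^*$ above an absolute constant. Over arbitrary finite example spaces, the number of adaptive statistical queries answerable to constant accuracy is $\tilde\Theta((\nu^*)^2)$. Every private learner for a bounded loss that uses $m\le\nu^*/8$ independent examples transfers to the network with additional error $O(\varepsilon m/\nu^*+1/\sqrt{\nu^*}+m\delta)$. We show that no such transfer exists for nonprivate learners.

## 1 Introduction

Differential privacy [14] protects individuals, and on independent data it also prevents overfitting. A private algorithm cannot find a statistic that behaves very differently on its sample and on the population [12, 7]. This fact explains why private training generalizes without a bound on model complexity, and it is the basis of adaptive data analysis.

In multi-attribution data, a message, document, or medical record concerns several users. Ganesh et al. [16] introduced *fixed-graph differential privacy* for this setting. Arora and Zhang [4] studied its statistical limits for worst-case contents and for i.i.d. contents. Neither model describes generalization from examples that are dependent because they concern the same people.

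We therefore let each user have a hidden attribute, and let each example depend arbitrarily on the attributes of its users. This is the networked data model of Wang et al. [23]. It raises three questions:

- Does fixed-graph privacy imply generalization?
- If not, can an arbitrary private algorithm be made to generalize, however many users share an example?
- How many independent examples is a network worth for adaptive analysis and private learning?

**Contributions.** We address these questions for finite attribute and example spaces and $0<\varepsilon\le1$. No bound depends on the sizes of these spaces.

1. **Limits of Fixed-Graph Privacy (Section 3).** Fixed-graph privacy bounds the expected generalization error by $O(\varepsilon\sqrt r+r\delta)$. For every $r\ge3$, we attain $\Omega(\min\{1,\varepsilon\sqrt r\})$ with negligible $\delta$ on hypergraphs of maximum degree two. The mechanism is also private at the example level. Thus contribution bounding at cap two, followed by a private algorithm, can overfit by a constant.

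2. **An Information Bound Independent of Hyperedge Size (Section 4).** Our main theorem concerns any example-level $(\varepsilon,\delta)$-private algorithm run on a secret, LP-weighted sample of size $m\le\nu^*/8$. Its approximate max-information about the entire network is $O(\varepsilon^2m+\log(2/\beta))$, with failure probability $\beta+16m\delta$. The term $\varepsilon^2m$ is the one known for independent data [12, 20]. The proof needs only an entropy inequality that survives conditioning, so it applies beyond networks.

3. **Adaptive Analysis and Private Learning (Section 5).** Suppose the examples have a common marginal and $\nu^*$ exceeds an absolute constant. Between $\Omega((\nu^*)^2/\log\nu^*)$ and $O((\nu^*)^2)$ adaptive queries can then be answered to constant accuracy. Private learners for bounded losses transfer from $m\le\nu^*/8$ independent examples, with additional error $O(\varepsilon m/\nu^*+1/\sqrt{\nu^*}+m\delta)$. A converse holds for problems that admit an uninformative distribution, including agnostic classification. Without privacy the transfer fails.

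**Technical Overview.** The main theorem combines three observations.

1. **The output says little about which examples were sampled.** This remains true for an observer who knows every attribute. Given the attributes and the output, each sampled index is close to a fresh draw.
2. **A few fresh draws cannot explain much information.** Suppose the output carries $D$ nats about the attributes. Revealing a nearly fresh example accounts for at most an $O(1/\nu^*)$ fraction of what remains, plus $O(\varepsilon^2)$. Yet the actual sample accounts for all of it, because the algorithm saw nothing else. These facts are compatible only if $D=O(\varepsilon^2m)$.
3. **Rare privacy failures can be handled one scale at a time.** An event of probability $\delta$ can carry arbitrarily much information. We run the argument separately on each event where the information lies between $D$ and $2D$. There, a rare failure accounts for only a small fraction of $D$.

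### 1.1 Related Work

Dwork et al. [12] introduced approximate max-information. For pure privacy they proved a bound of $\varepsilon m$ under any distribution, and a bound with leading term $\varepsilon^2m$ under independence. Rogers et al. [20] extended the latter to approximate privacy and showed that it fails for general dependent data. Their theorem is the closest predecessor of ours.

Bassily and Freund [6] treat dependent data through typical stability, which supports a nearly linear number of queries. Kontorovich et al. [19] recover a quadratic number, with an additive error proportional to a quantity they call Gibbs dependence. That quantity can be close to one on a network, since an example may be determined by its neighbors. Blanc [8] uses subsampling for adaptive analysis of independent data.

For a fixed query on networked data, concentration at rate $1/\sqrt{\nu^*}$ is known [17, 23]. One can also obtain independent examples by selecting a matching, which is contribution bounding at cap one [16, 4]. This can lose a factor of about $r$: a projective plane has matching number one and $\nu^*>r-1$. Recent work on node privacy [1, 9] addresses the separate problem of hiding the graph.

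Our proofs use several established ideas. The posterior view of privacy comes from Kasiviswanathan and Smith [18] and is also central to [20]. Tracking relative entropy while coordinates are revealed is standard in work on entropic independence and localization [3, 11]. We use it with a revealing order that is biased by the hidden data. The mechanism in Section 3 combines Lipschitz extension [10] with propose-test-release [13]. Like the counterexample in [20], it exploits redundancy in the data.

## 2 Preliminaries and Problem Formulation

**Notation.** A hypergraph $\mathcal H=(V,E)$ has $n$ nonempty hyperedges, each of size at most $r$. Vertices are users, and hyperedge $e$ carries an example $x_e$ in a finite set $\mathcal X$. Outputs may lie in any measurable space.

A *query* is a function $q:\mathcal X\to[0,1]$, and $\mu(q)$ is its mean under $\mu$. Logarithms are natural. The conditional divergence $\mathrm{KL}(R_{A|B}\|P_{A|B})$ is averaged over $B\sim R$. We assume $0<\varepsilon\le1$, and all implicit constants are absolute.

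**Definition 1 (Privacy [14, 16]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP for an adjacency relation if
$$\Pr[\mathcal M(x)\in O]\le \mathrm e^\varepsilon\Pr[\mathcal M(x')\in O]+\delta$$
for all adjacent $x,x'$ and all events $O$. For *example-level* DP, adjacent inputs differ in one example. For *fixed-graph* DP, they differ only on hyperedges that contain one common user.

**Definition 2 (Networked Dataset).** Let $\omega=(\omega_v)_{v\in V}$ have independent, finitely valued coordinates, and write $\omega_e=(\omega_v)_{v\in e}$. A dataset is *networked* if $x_e=\varphi_e(\omega_e)$ for some functions $\varphi_e$.

The functions and the attribute distributions are arbitrary and need not be known to the algorithm. Independent noise for an example can be included in the attribute of any one of its users.

**Definition 3 (Weighted Density).** For a probability vector $w$ on $E$, let
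$$c(w)=\max_{v\in V}\sum_{e\ni v}w_e,\qquad \hat\mu(q)=\sum_{e\in E}w_e\,q(x_e),\qquad \mu(q)=\mathbb E\,\hat\mu(q).$$
The *fractional matching number* is $\nu^*=1/\min_w c(w)$.

The value $\nu^*$ is the optimum of the contribution bounding LP of [4] at cap one. The density parameter $c$ of [4] restricts $w$ to be uniform on a subset, so $\nu^*\ge1/c$. If all examples have the same marginal distribution, that distribution is $\mu$.

Our main theorem uses only the following property of networks.

**Definition 4 (Entropy Condition).** Let $\omega$ have any law $P$ on a finite set, and let each $x_e$ be a function of a *view* $\psi_e(\omega)$. For a law $\pi$ of $\omega$, write $\pi_e$ for the induced law of $\psi_e(\omega)$. Condition $\mathrm{EC}(\rho)$ holds for weights $w$ if
$$\sum_{e\in E}w_e\,\mathrm{KL}(\pi_e\|P'_e)\le\rho\,\mathrm{KL}(\pi\|P')$$
for every $\pi$ and every $P'$ obtained by conditioning $P$ on the values of some, possibly none, of the views.

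**Lemma 1 (Entropy and Concentration; cf. [17, 23]).**

*(a) A networked dataset satisfies $\mathrm{EC}(c(w))$ with views $\psi_e(\omega)=\omega_e$.*

*(b) Under $\mathrm{EC}(\rho)$, for every fixed query $q$, law $\pi$, and $a>0$,*
$$|\mathbb E_\pi\hat\mu(q)-\mu(q)|\le\sqrt{\rho\,\mathrm{KL}(\pi\|P)/2},\qquad \Pr\big[|\hat\mu(q)-\mu(q)|\ge a\big]\le2\mathrm e^{-2a^2/\rho}.$$

Appendix A.1 gives the short proof.

For an output $h$, define the information density
$$\iota(\omega;h)=\log\frac{P(\omega\mid h)}{P(\omega)}.$$
Suppose $\Pr[\iota>k]\le\beta$, and let $\omega'$ be an independent copy of $\omega$. Then every event $O$ satisfies
$$\Pr[(\omega,h)\in O]\le\mathrm e^k\Pr[(\omega',h)\in O]+\beta. \tag{1}$$
This says that the $\beta$-approximate max-information is at most $k$ [12].

## 3 Limits of Fixed-Graph Privacy

We first determine how much generalization follows from the privacy definition alone.

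**Theorem 2 (Generalization Error of Fixed-Graph DP).**

*(a) Suppose an $(\varepsilon,\delta)$-fixed-graph DP mechanism outputs a query $q$ from a networked dataset. For every $w$,*
$$\big|\mathbb E[\hat\mu(q)-\mu(q)]\big|\le2\varepsilon\sqrt r+2r\delta.$$

*(b) Fix $r\ge3$ and $\varepsilon$. There is a sequence of networked datasets on $r$-uniform hypergraphs of maximum degree two, with $n\to\infty$, and of example-level $(\varepsilon,\delta_n)$-DP mechanisms, such that for uniform $w$,*
$$\mathbb E[\hat\mu(q)-\mu(q)]=\Omega(\min\{1,\varepsilon\sqrt r\}).$$
*Here $\delta_n$ decays faster than every inverse polynomial in $n$. The mechanisms are $(2\varepsilon,4\delta_n)$-fixed-graph DP.*

*Proof sketch.* For (a), the output reveals $O(\varepsilon^2)$ nats about each user of an example, apart from privacy failures. For (b), each user holds a bit that is recorded in two examples. Few bits can change without many examples changing or an inconsistency appearing. A private mechanism can therefore test consistency and release a noisy copy of every bit. Each example is correlated with $r$ of these copies. Appendix A.3 gives the full proof. □

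In part (b), $\nu^*=n/2$, so each fixed query concentrates at the usual rate $n^{-1/2}$. Even so, for $r\ge1/\varepsilon^2$ the private mechanism overfits by a constant.

## 4 Generalization by LP-Guided Sampling

Contribution bounding chooses a subset that may be treated as public. We instead draw a sample and keep it secret. The sampled hyperedges may all intersect one another.

**Algorithm 1: LP-Guided Sampling**

**Require:** Examples $\{x_e\}$, weights $w$, and an algorithm $\mathcal A$ on $m$ examples, fixed before sampling.

1. Draw $e_1,\dots,e_m$ independently from $w$.
2. **Return** only $h=\mathcal A(x_{e_1},\dots,x_{e_m})$.

On a network we take $w$ to minimize $c(w)$, which requires one LP solve on the public graph.

**Theorem 3 (Information Bound for Dependent Examples).** *Assume $\mathrm{EC}(\rho)$ and $m\rho\le1/8$. If $\mathcal A$ is example-level $(\varepsilon,\delta)$-DP, then for every $u\ge0$ the output of Algorithm 1 satisfies*
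$$\Pr\big[\iota(\omega;h)>36m\varepsilon^2+2u+8\big]\le\mathrm e^{-u}+16m\delta.$$
*In particular, this holds for every networked dataset when $w$ is optimal and $m\le\nu^*/8$.*

*Proof sketch.* Condition on $h$ and on the event $D<\iota\le2D$, and let $g$ be the probability of that event given $h$. Reveal the sampled views one at a time, after a small modification of the indices. The entropy condition shows that about half of the divergence between posterior and prior survives. Since $h$ depends only on the sample, the surviving divergence must come from the conditioning or from the modification. Hence either $g$ is exponentially small, or the modification is likely on this event. We then sum over dyadic values of $D$. See Appendix B.1. □

By (1), the theorem controls arbitrary events. For example, suppose $h$ selects a test from a family in which each test has level $\gamma$ under $P$. Let $k=36m\varepsilon^2+2u+8$. The selected test, run on the full dataset, has level at most $\mathrm e^k\gamma+\mathrm e^{-u}+16m\delta$.

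For queries, write $\mu_S(q)=\frac1m\sum_iq(x_{e_i})$ for the sample mean.

**Corollary 4 (Generalization).** *In the setting of Theorem 3, suppose the output is a query $q$.*

*(a) With probability at least $1-2\mathrm e^{-u}-16m\delta$,*
$$|\hat\mu(q)-\mu(q)|=O\big(m\rho\varepsilon+\sqrt{\rho(u+1)}\big).$$

*(b) With probability at least $1-3\mathrm e^{-u}-18m\delta$,*
$$|\mu_S(q)-\mu(q)|=O\big(\varepsilon+\sqrt{(u+1)/m}\big).$$

The same sample protects users, by the usual amplification argument.

**Proposition 5 (Privacy).** *Let $\rho=c(w)$ and $m\rho\le1/8$. If $\mathcal A$ is example-level $(\varepsilon,\delta)$-DP, then Algorithm 1 is $(2m\rho\varepsilon,\,2m\rho\delta)$-fixed-graph DP.*

Both results are proved in Appendix B.2. The leading term of Corollary 4(a) is proportional to the user-level privacy parameter, without the factor $\sqrt r$ of Theorem 2.

**Remark 1 (Beyond Networks).** Take $\omega=x$, $\psi_e(\omega)=x_e$, and uniform weights. Then $\mathrm{EC}(C/n)$ is $C$-entropic independence [3] of the data and of all its conditionings on coordinates. For every such distribution, Theorem 3 and Corollary 4 apply to any private algorithm run on a secret sample of at most $n/(8C)$ examples.

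## 5 Fundamental Limits for Adaptive Analysis and Private Learning

In this section, datasets are networked and have a common marginal $\mu$. The weights are optimal, so $\rho=1/\nu^*$. Our lower bounds use the following simulation.

**Lemma 6 (Simulating a Network).** *Fix $\mathcal H$ and a distribution $\mu_0$, and let $N=\lceil2\nu^*\rceil$. There is a randomized map from $N$ examples to datasets on $\mathcal H$ with two properties.*

*(a) For each setting of its coins, changing one input changes only the examples of one user.*

*(b) On i.i.d. inputs from any $\mu_1$, its output is distributed as a networked dataset with common marginal $(\mu_0+\mu_1)/2$, conditioned on an event of probability at least $1/2$.*

### 5.1 Adaptive Data Analysis

An analyst asks queries $q_1,\dots,q_K$, choosing each after seeing the earlier answers. Let $K(\mathcal H)$ be the largest $K$ with the following property. For every finite $\mathcal X$, some mechanism answers all $K$ queries to within $1/20$ of their means under $\mu$, with probability at least $19/20$, for every analyst and every networked dataset.

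**Theorem 7 (Adaptive Queries on Every Network).**

*(a) Let $\mathcal A$ be an interactive example-level $(\varepsilon,\delta)$-DP mechanism on $m\le\nu^*/8$ examples. Suppose its answers are all within $\alpha$ of the sample means, except with probability $\beta$. Under Algorithm 1, they are all within*
$$\alpha+O\big(\varepsilon+\sqrt{\log(2/\beta)/m}\big)$$
*of the means under $\mu$, except with probability $4\beta+18m\delta$.*

*(b) If $\nu^*\ge2$, then for a suitable $\sigma$ the answers $a_j=\hat\mu(q_j)+\mathcal N(0,\sigma^2)$ satisfy*
$$\mathbb E\max_{j\le K}|a_j-\mu(q_j)|=O\Big(\frac{(K\log 2K)^{1/4}}{\sqrt{\nu^*}}\Big).$$

*(c) If $\nu^*$ exceeds an absolute constant, then*
$$\Omega\big((\nu^*)^2/\log\nu^*\big)\le K(\mathcal H)\le O\big((\nu^*)^2\big).$$

Part (a) carries the transfer principle of [7] to networks. Part (b) shows that Gaussian noise addition needs no actual sampling, because the sample can be introduced in the analysis alone. Appendix C.2 gives the proofs.

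### 5.2 Private Learning

A learning problem consists of permitted outputs $\Theta$, comparators $\mathcal C$, and a loss $\ell:(\Theta\cup\mathcal C)\times\mathcal X\to[0,1]$. Write $L_\mu$ for the expected loss. The error of $\theta$ is $(L_\mu(\theta)-\inf_{\mathcal C}L_\mu)_+$.

Let $R_m(\varepsilon,\delta)$ be the minimax expected error of example-level DP learners on $m$ i.i.d. examples. Let $R_{\mathcal H}(\varepsilon,\delta)$ be the minimax expected error of fixed-graph DP learners on networked datasets.

Call $\mu_0$ *uninformative* if $L_{\mu_0}$ is constant on $\Theta\cup\mathcal C$. In binary classification, a fixed instance with a fair random label is uninformative.

**Theorem 8 (Private Learning on Every Network).** *For every learning problem, every hypergraph, and every integer $1\le m\le\nu^*/8$,*
$$R_{\mathcal H}(\varepsilon,\delta)\le R_m(\varepsilon,\delta)+O\Big(\frac{\varepsilon m}{\nu^*}+\frac1{\sqrt{\nu^*}}+m\delta\Big).$$
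*If the problem has an uninformative distribution, then also*
$$R_{\mathcal H}(\varepsilon,\delta)\ge\tfrac14R_{\lceil2\nu^*\rceil}(\varepsilon,\delta).$$

The upper bound makes one call to the original learner. It assumes neither convexity nor uniform convergence, and it allows improper learners. The proof is in Appendix C.3.

To compare the two bounds, let $m$ be the private i.i.d. sample complexity at error $\alpha$, and suppose $\delta\le\alpha/(Cm)$ for a large constant $C$. Error $2\alpha$ is achievable once
$$\nu^*\ge C\,(m+\varepsilon m/\alpha+1/\alpha^2).$$
Given an uninformative distribution, error $\alpha/4$ requires $\lceil2\nu^*\rceil\ge m$. At fixed accuracy, both thresholds have order $m$.

The privacy of the original learner is essential. A *partial concept* is a binary classifier that may be undefined on some instances, where it incurs loss one. A set is shattered if every labeling is realized by a concept defined on the whole set. Alon et al. [2] show that partial concept classes are agnostically learnable from i.i.d. data, with sample complexity bounded in terms of VC dimension, accuracy, and confidence.

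**Proposition 9 (No Transfer without Privacy).** *Let $\mathcal H$ be $r$-uniform with pairwise intersecting hyperedges. There is a finite partial concept class of VC dimension at most two such that every learner, private or not, has expected error at least $1/3$ on some networked dataset with a realizable common marginal.*

Projective planes satisfy this hypothesis with arbitrarily large $\nu^*$. Thus a problem learnable from a constant number of independent examples can be unlearnable on a network of arbitrarily large fractional matching number. See Appendix C.4.

## 6 Conclusion

On dependent multi-attribution data, privacy alone permits generalization error of order $\min\{1,\varepsilon\sqrt r\}$. Running a private algorithm on a secret sample of at most $\nu^*/8$ examples restores the information bound for independent data, provided $m\delta$ is small.

Three questions are left open. We do not know whether a different reduction can remove the term $\varepsilon m/\nu^*$ from Theorem 8, which matters when the target error is much smaller than $\varepsilon$. Theorem 3 covers any private interaction with one sample, but not general mechanisms that draw many more than $\nu^*$ examples over successive rounds. Finally, the failure term $m\delta$ may be improvable for statistical queries, as it is for independent data [7].

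## A Detailed Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

**Part (a).** Conditioning on views fixes some coordinates, so $P'$ is a product law. Order the users and put $D_v=\mathrm{KL}(\pi_{\omega_v|\omega_{<v}}\|P'_{\omega_v})$. The chain rule gives $\sum_vD_v=\mathrm{KL}(\pi\|P')$.

By convexity, conditioning on fewer coordinates can only decrease each term. Hence $\mathrm{KL}(\pi_e\|P'_e)\le\sum_{v\in e}D_v$. Multiply by $w_e$ and sum.

**Part (b).** Pinsker's and Jensen's inequalities give
$$|\mathbb E_\pi\hat\mu(q)-\mu(q)|\le\sum_ew_e\mathrm{TV}(\pi_e,P_e)\le\sqrt{\rho\,\mathrm{KL}(\pi\|P)/2}.$$
If the event $\hat\mu(q)-\mu(q)\ge a$ has probability $p>0$, let $\pi$ be $P$ conditioned on it. Then $a\le\sqrt{\rho\log(1/p)/2}$. The lower tail is symmetric. □

### A.2 Two Auxiliary Lemmas

Let $\phi(t)=t\log t-t+1$, so that $\mathrm{KL}(p\|q)=\sum q\,\phi(p/q)$. For $s\in[\mathrm e^{-\varepsilon},\mathrm e^\varepsilon]$,
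$$\phi(s)\le(s-1)^2\le3\varepsilon^2. \tag{2}$$

**Lemma 10 (Regularizing the Posterior).** *Let $U=(U_1,\dots,U_m)$ have independent, finitely valued coordinates with laws $p_i$. Let $h$ be the output of a mechanism that is $(\varepsilon,\delta)$-DP under changes to one coordinate. There is a random vector $\tilde U$, coupled with $(U,h)$, such that $\Pr[\tilde U\ne U]\le2m\delta$ and*
$$\mathrm e^{-\varepsilon}p_i\le\mathrm{Law}(\tilde U_i\mid h,\tilde U_{<i})\le\mathrm e^\varepsilon p_i.$$
*Consequently, $\mathrm{KL}(\mathrm{Law}(\tilde U\mid h)\,\|\,\bigotimes_i p_i)\le3m\varepsilon^2$.*

*Proof.* Let $k_i$ be the law of $U_i$ given $(h,U_{<i})$. Set $k_i=p_i$ on histories of conditional probability zero.

Let $U_i'$ be an independent copy of $U_i$. The triple $(h,U_{<i},U_i')$ has the same law as $(h',U_{<i},U_i)$, where $h'$ is computed with $U_i'$ in place of $U_i$. It is therefore $(\varepsilon,\delta)$-indistinguishable from $(h,U_{<i},U_i)$. Apply this to the events $k_i>\mathrm e^\varepsilon p_i$ and $k_i<\mathrm e^{-\varepsilon}p_i$. It follows that each of
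$$a_i=\sum_y\big(k_i(y)-\mathrm e^\varepsilon p_i(y)\big)_+,\qquad b_i=\sum_y\big(\mathrm e^{-\varepsilon}p_i(y)-k_i(y)\big)_+$$
has expectation at most $\delta$.

Clip $k_i$ coordinatewise to $[\mathrm e^{-\varepsilon}p_i,\mathrm e^\varepsilon p_i]$. This moves it by $a_i+b_i$ in $\ell_1$. Then restore total mass one within these intervals, which moves it by a further $|a_i-b_i|$. This is possible because the lower endpoints sum to at most one and the upper endpoints sum to at least one. The resulting law $\tilde k_i$ satisfies $\mathrm{TV}(k_i,\tilde k_i)\le a_i+b_i$.

Given $h$, generate $U$ and $\tilde U$ sequentially from the kernels $k_i$ and $\tilde k_i$. Couple them maximally while their histories agree. The probability of a first disagreement at step $i$ is at most $\mathbb E(a_i+b_i)\le2\delta$. The divergence bound follows from (2) and the chain rule. □

**Lemma 11 (Perturbing a Divergence).** *If distributions $p,p',q$ satisfy $\mathrm e^{-\varepsilon}p'\le p\le\mathrm e^\varepsilon p'$, then*
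$$\mathrm{KL}(p\|q)\le4\,\mathrm{KL}(p'\|q)+6\varepsilon^2.$$

*Proof.* Assume the right side is finite. Put $t=p'/q$ and $s=p/p'$, with $s=1$ where $p'=0$. Direct expansion gives
$$\phi(st)=s\phi(t)+t\phi(s)+(s-1)(t-1).$$
With $\lambda=s-1$, Young's inequality gives $\lambda(t-1)\le\phi(t)+\mathrm e^\lambda-1-\lambda$. Since $\lambda\le\sqrt3$, we have $\mathrm e^\lambda-1-\lambda\le\lambda^2$. By (2) and $s+1\le4$,
$$\phi(st)\le4\phi(t)+3\varepsilon^2(t+1).$$
Multiply by $q$ and sum. □

### A.3 Proof of Theorem 2

**Upper bound.** Fix $e$ and condition on the attributes outside $e$. Changing one attribute changes only that user's examples. Thus the output is $(\varepsilon,\delta)$-DP in the at most $r$ independent coordinates of $\omega_e$.

By Lemma 10 and Pinsker's inequality, the expected total variation distance between the posterior and the prior of $\omega_e$ is at most $2r\delta+\varepsilon\sqrt{3r/2}$. This bounds the bias of $q(x_e)$. Average over $e\sim w$.

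**The network.** Let $j\ge3$. By Erdős and Sachs [15], there is an $r$-regular graph of girth at least $2j+1$ on $n\le4r^{2j+1}$ nodes. Any subgraph of minimum degree at least three has at least $1+3(2^j-1)>2^j$ nodes. In particular, $n>2^j$. By repeatedly deleting nodes of degree at most two, we see that every set of $s\le2^j$ nodes spans at most $2s$ edges.

Make each graph edge a user with a uniform attribute $\omega_v\in\{\pm1\}$. Make each node $i$ an example, consisting of its index and the $r$ incident signs. Every user appears in two examples. The mechanism will read only the sign vector at each position.

**A score of bounded sensitivity.** For an arbitrary dataset $x$, let $d(x,\omega)$ count the positions whose sign vector disagrees with $\omega$. Let $d(x)=\min_\omega d(x,\omega)$, and put $t=2^{j-3}$. When $d(x)\le t$, define for $y\in\{\pm1\}^V$
$$F_x(y)=\max_{\omega:\ d(x,\omega)\le3t+1}\big[\langle y,\omega\rangle-8d(x,\omega)\big].$$

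Let $\omega^0$ attain $d(x)$, and let $\omega$ attain this maximum. Their datasets differ at $s\le d(x)+d(x,\omega)\le4t+1\le2^j$ nodes. Every user on which they differ is an edge between two of these nodes. Hence $\langle y,\omega-\omega^0\rangle\le4s$. Optimality of $\omega$ now gives
$$8\big(d(x,\omega)-d(x)\big)\le4\big(d(x)+d(x,\omega)\big),$$
so that
$$d(x,\omega)\le3d(x). \tag{3}$$

Suppose $x,x'$ differ in one example and both have $d\le t$. By (3), a maximizer for either is feasible for the other. Therefore $|F_x(y)-F_{x'}(y)|\le8$.

**The mechanism.** If $d(x)\le t$ and $d(x)+\mathrm{Lap}(2/\varepsilon)\le t/2$, draw $y$ with probability proportional to $\exp(\varepsilon F_x(y)/32)$. Otherwise return $\bot$.

If two neighbors both have $d\le t$, the test and the draw each cost $\varepsilon/2$. Otherwise both have $d\ge t$, and both return $\bot$ except with probability $\delta_n=\frac12\exp(-\varepsilon t/4)$. The mechanism is thus example-level $(\varepsilon,\delta_n)$-DP. Group privacy for two examples gives the fixed-graph claim. Since $t=2^{j-3}$ and $\log n=O(j\log r)$, the sequence $\delta_n$ decays faster than every inverse polynomial in $n$.

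**The query.** On the networked dataset $d(x)=0$, so the test passes with probability at least $1/2$. By (3), $F_x(y)=\langle y,\omega\rangle$. The products $y_v\omega_v$ are then independent signs of mean $\tanh(\varepsilon/32)$.

Define $q(i,z)$ to be $1$, $\frac12$, or $0$ according as $\sum_vy_vz_v$ is positive, zero, or negative, where the sum runs over the users at node $i$. On output $\bot$, use $q\equiv\frac12$. In all cases $\mu(q)=\frac12$.

The majority of $r$ independent signs of mean $\theta>0$, with ties broken at random, is positive with probability $\frac12+\Omega(\min\{1,\theta\sqrt r\})$. This gives the claimed bias. □

## B Detailed Proofs for LP-Guided Sampling

### B.1 Proof of Theorem 3

Write $S=(e_1,\dots,e_m)$ and $\kappa=m\varepsilon^2$. Given $\omega$, the output is $(\varepsilon,\delta)$-DP in the independent coordinates of $S$. Apply Lemma 10 for each $\omega$. We obtain $\tilde S=(\tilde e_1,\dots,\tilde e_m)$ with
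$$\mathrm e^{-\varepsilon}w\le\mathrm{Law}(\tilde e_i\mid\omega,h,\tilde e_{<i})\le\mathrm e^\varepsilon w, \tag{4}$$
and the indicator $J=\mathbf 1\{\tilde S\ne S\}$ satisfies $\mathbb EJ\le2m\delta$.

Let $Z_i=(e_i,\psi_{e_i}(\omega))$, and define $\tilde Z_i$ in the same way from $\tilde e_i$. Extend $P$ to denote the law of $(\omega,Z)$.

**Restricting to one scale.** Fix $h$, and let $T$ be the law of $(\omega,Z)$ given $h$. The algorithm sees only a function of $Z$, so
$$T_{\omega|Z}=P_{\omega|Z}. \tag{5}$$
For $D>0$, define
$$G=\{\omega:D<\iota(\omega;h)\le2D\},\qquad g=T(G),\qquad\eta=\Pr[J=1\mid h,\ \omega\in G],$$
and assume $g>0$.

Let $R$ be the law of $(\omega,\tilde Z)$ given $h$ and $\omega\in G$. We regard it as a law on the same space as $P$ and $T$, with coordinates named $(\omega,Z)$. The conditioning involves only $(\omega,h)$, so (4) still holds under $R$. Define
$$\Phi_i=\mathrm{KL}\big(R_{\omega|Z_{\le i}}\,\|\,P_{\omega|Z_{\le i}}\big).$$
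Since $R_\omega/P_\omega>\mathrm e^D/g$ on $G$, we have $\Phi_0\ge D+\log(1/g)$.

**A lower bound on $\Phi_m$.** Expand the conditional divergence of $(\omega,Z_i)$ given $Z_{<i}$ in both orders:
$$\Phi_{i-1}+\mathrm{KL}(R_{Z_i|\omega,Z_{<i}}\|P_{Z_i|\omega,Z_{<i}})=\Phi_i+\mathrm{KL}(R_{Z_i|Z_{<i}}\|P_{Z_i|Z_{<i}}). \tag{6}$$

To bound the last term, fix a history $Z_{<i}$ of positive probability under $R$. Let $\pi$ and $P'$ be the conditional laws of $\omega$ under $R$ and $P$. Under $P$ the indices are independent of $\omega$, so $P'$ is a conditioning of the kind allowed in Definition 4.

The conditional law of $Z_i$ under $P$ is $q(e,y)=w_eP'_e(y)$. By (4), its conditional law $p$ under $R$ is pointwise within a factor $\mathrm e^{\pm\varepsilon}$ of $p'(e,y)=w_e\pi_e(y)$. Lemma 11 and the entropy condition give
$$\mathrm{KL}(p\|q)\le4\sum_ew_e\mathrm{KL}(\pi_e\|P'_e)+6\varepsilon^2\le4\rho\,\mathrm{KL}(\pi\|P')+6\varepsilon^2.$$

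Average over histories and drop the nonnegative second term on the left of (6). This gives $\Phi_i\ge(1-4\rho)\Phi_{i-1}-6\varepsilon^2$. Since $(1-4\rho)^m\ge1-4m\rho\ge\frac12$,
$$\Phi_m\ge\tfrac12\big(D+\log(1/g)\big)-6\kappa. \tag{7}$$

**An upper bound on $\Phi_m$.** Write $R=(1-\eta)R^0+\eta R^1$, where $R^b$ also conditions on $J=b$. Terms with zero coefficient are omitted below.

By (5), the mixture $Q=(1-\eta)T+\eta P$ satisfies $Q_{\omega|Z}=P_{\omega|Z}$. The chain rule and joint convexity therefore give
$$\Phi_m\le\mathrm{KL}(R\|Q)\le(1-\eta)\mathrm{KL}(R^0\|T)+\eta\,\mathrm{KL}(R^1\|P).$$

When $J=0$ we have $\tilde Z=Z$. Hence $R^0\le T/(g(1-\eta))$ pointwise, and
$$\mathrm{KL}(R^0\|T)\le\log\frac1{g(1-\eta)}.$$

Split $\mathrm{KL}(R^1\|P)$ into the contribution of $\omega$ and that of the indices given $\omega$. The definition of $G$ gives $R^1_\omega\le\mathrm e^{2D}P_\omega/(g\eta)$. Thus
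$$\mathrm{KL}(R^1_\omega\|P_\omega)\le2D+\log\frac1{g\eta}.$$

For the indices, take all laws conditional on $h$ and $\omega\in G$. Then
$$\begin{aligned}
\eta\,\mathrm{KL}(R^1_{Z|\omega}\|P_{Z|\omega})
&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde S\mid\omega,J)\,\|\,w^{\otimes m}\big)\\
&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde S\mid\omega)\,\|\,w^{\otimes m}\big)+I(\tilde S;J\mid\omega)\\
&\le3\kappa+\log2.
\end{aligned}$$
The last step uses Lemma 10 and the fact that $J$ is a bit.

The binary entropy of $\eta$ is at most $\log2$. Adding the three bounds yields
$$\Phi_m\le\log(1/g)+2\eta D+3\kappa+2\log2. \tag{8}$$

**Combining the scales.** Equations (7) and (8) imply
$$\log(1/g)\ge(1-4\eta)D-18\kappa-4\log2.$$
If $\eta\le1/8$, then $g\le16\exp(18\kappa-D/2)$. If $\eta>1/8$, then $g\le8\eta g$. In both cases, and also when $g=0$,
$$\Pr[D<\iota\le2D\mid h]\le16\mathrm e^{18\kappa-D/2}+8\Pr[D<\iota\le2D,\ J=1\mid h].$$

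Set $D_0=36\kappa+2u+8$, sum over $D=2^jD_0$ for $j\ge0$, and average over $h$. The events $D<\iota\le2D$ are disjoint, and $2^jD_0/2\ge18\kappa+u+4+4j$. Therefore
$$\Pr[\iota>D_0]\le16\mathrm e^{-u-4}\sum_{j\ge0}\mathrm e^{-4j}+8\,\mathbb EJ\le\mathrm e^{-u}+16m\delta.$$
The statement for networks follows from Lemma 1(a). □

### B.2 Proofs of Corollary 4 and Proposition 5

**Corollary 4(a).** Let $M=\lfloor1/(8\rho)\rfloor$, so $M\ge m$ and $M\ge1/(16\rho)$. Consider the algorithm that takes $M$ examples and runs $\mathcal A$ on $m$ of them, sampled without replacement. Using it in Algorithm 1 leaves the law of $(\omega,h)$ unchanged.

By amplification [5], this algorithm is $(\varepsilon',m\delta/M)$-DP, where
$$\varepsilon'=\log\big(1+\tfrac mM(\mathrm e^\varepsilon-1)\big)\le\min\{1,2\varepsilon m/M\}.$$
Theorem 3 gives (1) with $\beta=\mathrm e^{-u}+16m\delta$ and $k=O(m^2\varepsilon^2\rho+u+1)$.

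Apply (1) to the event $|\hat\mu(q)-\mu(q)|\ge a$, where $a^2=\rho(k+u+1)/2$. By Lemma 1(b), the first term of (1) is at most $2\mathrm e^{-u-1}\le\mathrm e^{-u}$. □

**Corollary 4(b).** Use $\tilde S$ from (4) and condition on $(\omega,h)$, which fixes $q$. Given the earlier indices, the mean of $q(x_{\tilde e_i})$ is within $(\mathrm e^\varepsilon-1)/2\le\varepsilon$ of $\hat\mu(q)$. The Azuma–Hoeffding inequality gives
$$|\mu_{\tilde S}(q)-\hat\mu(q)|\le\varepsilon+\sqrt{(u+1)/(2m)}$$
except with probability $\mathrm e^{-u}$. Add the probability $2m\delta$ that $\tilde S\ne S$, and use part (a) with $m\rho\le1/8$. □

**Proposition 5.** Let $x,x'$ differ only at user $v$. Switch the $m$ draws from $x$ to $x'$ one at a time, and fix an output event.

At one switch, the event has probabilities $p=(1-\theta)a+\theta b$ and $p'=(1-\theta)a+\theta b'$. Here $\theta\le\rho$ is the chance that the draw contains $v$, and $a,b,b'$ are the corresponding conditional probabilities.

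Example-level privacy gives $b\le\mathrm e^\varepsilon\min\{a,b'\}+\delta$. Hence
$$p-p'\le\rho\big((\mathrm e^\varepsilon-1)p'+\delta\big),$$
so $p\le\mathrm e^{2\rho\varepsilon}p'+\rho\delta$. Iterate $m$ times and use $\mathrm e^{2m\rho\varepsilon}\le2$. □

## C Detailed Proofs for Adaptive Analysis and Learning

### C.1 Proof of Lemma 6

By LP duality, there are $z_v\ge0$ with $\sum_vz_v=\nu^*$ and $\sum_{v\in e}z_v\ge1$ for every $e$. Declare each user active independently with probability $1-\exp(-z_v)$. Give each user an independent example from $\mu_1$.

A hyperedge $e$ contains an active user with probability $p_e\ge1-\exp(-1)\ge\frac12$. When it does, copy the example of its first active user with probability $1/(2p_e)$, using an independent coin. In all other cases, draw $x_e$ independently from $\mu_0$. This dataset is networked, and every marginal is $(\mu_0+\mu_1)/2$.

The expected number of active users is at most $\nu^*$. By Markov's inequality, at most $N$ are active with probability at least $1/2$. The map samples the active set conditioned on this event, assigns distinct inputs to the active users, and fills in the dataset as above. Each input is copied only to hyperedges of the user who received it. □

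### C.2 Proof of Theorem 7

We may fix the analyst's coins.

**Part (a).** As in [7], select the index $j$ that maximizes $|a_j-\mu(q_j)|$. The distribution $\mu$ is fixed, so outputting $q_j$ is a post-processing of the transcript. Apply Corollary 4(b) with $u=\log(1/\beta)$, and add the error relative to the sample mean.

**Part (b).** Let $h$ be the transcript, and let $m=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. Draw $S\sim w^{\otimes m}$ independently of $(\omega,h)$, and define $Z$ as in Appendix B.1.

The entropy condition gives $I(h;Z_i\mid Z_{<i})\le\rho\,I(h;\omega\mid Z_{<i})$. Since $h$ and $Z$ are independent given $\omega$,
$$I(h;\omega\mid Z_{\le i})=I(h;\omega\mid Z_{<i})-I(h;Z_i\mid Z_{<i}).$$
Hence $I(h;\omega\mid Z)\ge(1-\rho)^mI(h;\omega)\ge\frac12I(h;\omega)$.

Let $Q_Z$ be the law of the transcript when the Gaussian answers are centered at $\mu_S(q_j)$. This law depends only on $Z$. The chain rule gives
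$$I(h;\omega\mid Z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(h\mid\omega)\,\|\,Q_Z\big)=\sum_{j=1}^K\frac{\mathbb E(\hat\mu(q_j)-\mu_S(q_j))^2}{2\sigma^2}\le\frac K{2\sigma^2m}.$$
The last step uses the independence of $S$ from $(\omega,h)$. Thus $I(h;\omega)\le4K\rho/\sigma^2$.

We now use information to bound selection bias, as in [21]. Select from $h$ the index and sign of the largest error. Apply Lemma 1(b) to the posterior given $h$, followed by Jensen's inequality. Adding the expected maximum of the noise gives
$$\mathbb E\max_j|a_j-\mu(q_j)|\le\sigma\sqrt{2\log2K}+\frac{\rho\sqrt{2K}}{\sigma}.$$
Choose $\sigma$ to balance the two terms.

**Part (c).** The lower bound on $K(\mathcal H)$ follows from part (b) and Markov's inequality.

For the upper bound, we use the information-theoretic result of Steinke and Ullman [22]. There is a constant $C$ such that, over a sufficiently large finite example space, no mechanism with $N$ i.i.d. examples answers $CN^2$ adaptive queries to within $1/10$ with probability $9/10$ for all distributions and analysts.

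Given a mechanism for $\mathcal H$, run it on the output of Lemma 6, with $\mu_0$ a point mass. Replace each answer $a_j$ by $2a_j-\mu_0(q_j)$. The error doubles, and the conditioning at most doubles the failure probability. Hence $K(\mathcal H)<C\lceil2\nu^*\rceil^2$. □

### C.3 Proof of Theorem 8

**Upper bound.** Run a private i.i.d. learner in Algorithm 1. Proposition 5 gives privacy. Given $\omega$, the input is i.i.d. from $\hat\mu$, so the learner's guarantee applies to $\hat\mu$. For its output $\theta$ and any fixed comparator $\theta^*$,
$$\big(L_\mu(\theta)-L_\mu(\theta^*)\big)_+\le\big(L_{\hat\mu}(\theta)-\inf_{\mathcal C}L_{\hat\mu}\big)_++|L_\mu(\theta)-L_{\hat\mu}(\theta)|+|L_\mu(\theta^*)-L_{\hat\mu}(\theta^*)|.$$
Integrating the tail in Corollary 4(a) bounds the expectation of the second term by $O(m\rho\varepsilon+\sqrt\rho+m\delta)$. Lemma 1(b) bounds that of the third by $O(\sqrt\rho)$. Let $\theta^*$ and the learner approach their respective optima.

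**Lower bound.** Run a fixed-graph DP learner on the output of Lemma 6, with $\mu_0$ uninformative. By part (a) of that lemma, the result is example-level $(\varepsilon,\delta)$-DP.

Its error under $\mu_1$ is twice its error under $(\mu_0+\mu_1)/2$. Errors are nonnegative, so the conditioning in part (b) at most doubles their expectation. Thus $R_{\lceil2\nu^*\rceil}\le4R_{\mathcal H}$. □

### C.4 Proof of Proposition 9

**Construction.** Let $B=3r|V|$. Say that two tuples in $\{1,\dots,B\}^r$ *meet* if they share a symbol, in any positions. Let $\Gamma$ be the set of pairs $(W,p)$ in which $W$ is a nonempty set of pairwise meeting tuples and $p$ is a tuple that meets none of them.

For $g\in\{0,1\}^\Gamma$ and a tuple $p$, let $\mathrm{tag}_p(g)$ be the restriction of $g$ to the pairs $(W,p')$ with $p\notin W\cup\{p'\}$. The partial concept indexed by $g$ is defined exactly on the instances $(p,\mathrm{tag}_p(g))$. Its label there is
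$$\bigoplus_{W:\,(W,p)\in\Gamma}g_{(W,p)}.$$

**VC dimension.** Suppose three instances are shattered. Their tuples $p_1,p_2,p_3$ are distinct, because a concept is defined on only one instance per tuple. Two concepts defined on all three instances can differ at $(W,p')$ only if $p_1,p_2,p_3\in W\cup\{p'\}$.

For the first label to vary, some $(W,p_1)\in\Gamma$ must have $p_2,p_3\in W$. Then $p_1$ does not meet $p_3$. For the second label to vary, some $(W',p_2)\in\Gamma$ must have $p_1,p_3\in W'$. Then $p_1$ meets $p_3$, a contradiction.

**Lower bound.** Let the attributes be uniform on $\{1,\dots,B\}$, and list the users of each hyperedge in a fixed order. For fixed $g$, let $x_e$ be the instance with tuple $\omega_e$, tagged and labeled by $g$. This dataset is networked and has a realizable common marginal. Since the hyperedges intersect, the set $W$ of training tuples is pairwise meeting.

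A fresh test tuple $p$ meets none of them with probability at least $1-r|V|/B=2/3$. In that case $(W,p)\in\Gamma$. The bit $g_{(W,p)}$ appears in no training tag, in no training label, and not in the test tag. It does appear in the test label.

For uniformly random $g$, the test label is therefore a fair coin given everything the learner sees. The expected error, averaged over $g$, is at least $1/3$. The same bound then holds for some fixed $g$. □
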